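# Large data limits for exaggerated tSNE at constant perplexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study tSNE with its exact affinities, at any fixed perplexity greater than one, for $n$ independent samples from a positive continuous density on a compact connected manifold of dimension $d\ge2$. When the attraction is exaggerated by a factor of order $n^{2/d}$, minimizers and all critical points approach those of a continuum energy. Gradient descent with small steps, started from bounded and weakly convergent data, converges on bounded time intervals to the associated parabolic system. The limiting energy differs from the pointwise limit: its coefficient solves a homogenization problem on the Poisson process. For embedding dimension $m\le d$, suitably dilated minimizers approach those of a parameter-free energy whenever the exaggeration is much larger than $n^{1/d}/\log n$ and much smaller than $n^{2/d}$. The lower end of this range is sharp if $d\ge3$ or $m=1$.

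## 1. Introduction

The tSNE algorithm [17] draws a data set by balancing an attraction between neighbors against a repulsion between all pairs. The effective number of neighbors, called the perplexity, is usually set to a few dozen whatever the size of the data. A basic statistical question is whether the picture stabilizes as more data are collected.

Murray and Pickarski [19] showed, for an averaged model, that the attraction fades as the sample grows. They proposed compensating with a growing exaggeration factor, and computed the limit of the resulting energy on each fixed smooth map. Their analysis takes the perplexity much larger than $\log n$, so that the random bandwidths can be replaced by a deterministic function. It does not treat minimizers of the discrete energy or the optimization algorithm. Haridas and Murray [13] single out the limit of minimizers at realistic perplexities as an open problem.

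This paper solves that problem for sufficiently exaggerated tSNE, with the perplexity held constant and the affinities unchanged. In this regime the bandwidths remain random, the weights between nearby points have no positive lower bound, and the attraction is non-convex. The embedding adapts to the local randomness, which changes the limiting energy. For unexaggerated tSNE we obtain only a negative result.

## 2. Setup and Main Results

### 2.1 Problem Setup

Throughout, $M\subset\mathbb R^D$ is a compact connected smooth submanifold of dimension $d\ge2$, with smooth and possibly empty boundary. The closure of a bounded smooth domain in $\mathbb R^d$ is an example. The points $X_1,X_2,\dots$ are independent with law $\mu=\rho\,d\mathrm{vol}$, where $\rho$ is continuous and positive. The perplexity $\kappa>1$ is fixed. For $i\neq j$ set

$$p_{j|i}=\frac{\exp(-|X_i-X_j|^2/2\sigma_i^2)}{\sum_{k\ne i}\exp(-|X_i-X_k|^2/2\sigma_i^2)},\qquad p_{ij}=\frac{p_{j|i}+p_{i|j}}{2n},$$

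where $\sigma_i$ solves $-\sum_jp_{j|i}\log p_{j|i}=\log\kappa$. For $n>\kappa+1$ this equation almost surely has a unique solution.

We compare a configuration $Y=(y_1,\dots,y_n)\in(\mathbb R^m)^n$ with a map $T:M\to\mathbb R^m$ through their graphs, in the spirit of [11]. Let $\operatorname{dist}(Y,T)$ be the bounded Lipschitz distance between $\frac1n\sum_i\delta_{(X_i,y_i)}$ and $(\mathrm{id},T)_\#\mu$. We write $Y_n\to T$ if this distance tends to zero. A vanishing fraction of the points may then behave arbitrarily.

### 2.2 Attraction, Repulsion and Exaggeration

With exaggeration $\alpha_n\ge1$, the tSNE energy is $\mathrm E_n=\alpha_n\mathrm A_n+\log Z_n$, where

$$\mathrm A_n[Y]=\sum_{i\ne j}p_{ij}\log(1+|y_i-y_j|^2),\qquad Z_n[Y]=\frac1{n^2}\sum_{i\ne j}\frac1{1+|y_i-y_j|^2}.$$

For $\alpha_n=1$ this is the Kullback–Leibler objective up to an additive constant. The continuum counterparts of the two terms involve

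$$\mathcal D[T,\varphi]=\int_M\nabla T:\nabla\varphi\;\rho^{1-2/d}\,d\mathrm{vol},\qquad Z[T]=\iint\frac{d\mu(x)\,d\mu(x')}{1+|T(x)-T(x')|^2}.$$

We write $\mathcal D[T]=\mathcal D[T,T]$, and denote the repulsive force by

$$K[T](x)=\frac4{Z[T]}\int\frac{T(x)-T(x')}{(1+|T(x)-T(x')|^2)^2}\,d\mu(x').$$

### 2.3 Perplexity and the Effective Coefficient

The affinities are invariant under dilation of the data. Seen from a typical sample point, they therefore resemble those of a unit Poisson process $\omega\subset\mathbb R^d$ with a point added at the origin. Write $\mathbb E^0$ for expectation in this model and $p_{y|x}$ for its affinities at perplexity $\kappa$. Define

$$a=a(d,\kappa)=\frac1d\,\inf_\chi\ \mathbb E^0\sum_{y\in\omega\setminus\{0\}}p_{y|0}\,\big|y+\chi(\omega-y)-\chi(\omega)\big|^2, \tag{2.1}$$

where $\chi$ ranges over bounded measurable $\mathbb R^d$-valued functions. The function $\chi$ describes how a point shifts in response to its surroundings. Let $a_0$ be the value given by $\chi=0$, which corresponds to evaluating the attraction on a fixed smooth map.

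### 2.4 Main Results

Our first statement is that the microscopic shifts lower the attraction but cannot eliminate it.

**Proposition 2.1 (Effective Coefficient).** *For all $d\ge2$ and $\kappa>1$ we have $0<a<a_0<\infty$.*

The rescaled model of [19] corresponds to $\alpha_n\sim\beta n^{2/d}$. At constant perplexity its limit is

$$\mathcal{KL}_\beta[T]=\beta a\,\mathcal D[T]+\log Z[T],\qquad T\in H^1(M;\mathbb R^m).$$

**Theorem 2.2 (Consistency).** *Let $m\ge1$ and $\alpha_nn^{-2/d}\to\beta\in(0,\infty)$. Then $\mathcal{KL}_\beta$ has minimizers, as does $\mathrm E_n$ for large $n$, and the following limits hold in probability.*

1. *$\min\mathrm E_n\to\min\mathcal{KL}_\beta$.*
2. *The supremum, over minimizers $Y$ of $\mathrm E_n$, of the distance from $Y$ to the set of minimizers of $\mathcal{KL}_\beta$ tends to zero.*
3. *The supremum, over all critical points $Y$ of $\mathrm E_n$, of the distance from $Y$ to the set of critical points of $\mathcal{KL}_\beta$ tends to zero.*

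Part 3 assumes no energy bound, so it covers every local minimum. The limiting minimizers are nonconstant exactly when $\beta a\,c_P<2$, where $c_P=\inf\mathcal D[T]/\operatorname{Var}_\mu T>0$. Indeed, Jensen's inequality gives $\log Z[T]\ge-\log(1+2\operatorname{Var}_\mu T)$, and this is sharp to second order for small multiples of $T$.

We next consider the algorithm itself, in the form $Y^{l+1}=Y^l-\tau_n\,n\nabla\mathrm E_n[Y^l]$. Put $w_n=\max_i\sum_jnp_{ij}\ge1$.

**Theorem 2.3 (Gradient Descent).** *Let $m\ge1$, $\alpha_nn^{-2/d}\to\beta\in(0,\infty)$ and $0<\tau_n\le(16\alpha_nw_n)^{-1}$. Suppose that $\max_i|y_i^0|\le C_0$, and that for a deterministic $T_0\in L^\infty$,*

$$\frac1n\sum_iy_i^0\,\varphi(X_i)\to\int T_0\,\varphi\,d\mu\quad\text{in probability, for every }\varphi\in C(M).$$

*Then for every $t_*<\infty$ we have $\int_0^{t_*}\operatorname{dist}(Y^{\lfloor t/\tau_n\rfloor},T(t))\,dt\to0$ in probability. Here $T$ is the unique bounded weak solution in $L^2(0,t_*;H^1)$ of the Neumann problem*

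$$\rho\,\partial_tT=2\beta a\operatorname{div}(\rho^{1-2/d}\nabla T)+\rho K[T],\qquad T(0)=T_0. \tag{2.2}$$

This covers initialization by a fixed linear projection. Bounded i.i.d. initialization gives a constant $T_0$, and the theorem does not describe the later escape from that state.

Minimizers have a limit under much weaker exaggeration, although the picture then grows. Set

$$h=n^{-1/d},\qquad\lambda_n=(\alpha_nh^2)^{-1/2}.$$

For a probability measure $\nu$ on $\mathbb R^m$, define

$$I(\nu)=\begin{cases}\int(d\nu/dy)^2\,dy,&m\le2,\\[2pt] \iint|y-y'|^{-2}\,d\nu\,d\nu,&m\ge3,\end{cases}\qquad\gamma(\lambda)=\begin{cases}\pi/\lambda,&m=1,\\2\pi\lambda^{-2}\log\lambda,&m=2,\\\lambda^{-2},&m\ge3.\end{cases}$$

For $m\le2$ we set $I(\nu)=\infty$ if $\nu$ has no density. Let $\mathcal E[u]=a\mathcal D[u]+\log I(u_\#\mu)$ on $H^1(M;\mathbb R^m)$. We measure the tearing of $u=Y/\lambda_n$ by

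$$\mathcal T_n[u]=\frac1h\sum_{|y_i-y_j|>1}p_{ij}\min(1,|u_i-u_j|).$$

This is normalized so that a unit jump across a hypersurface contributes an amount of order one.

**Theorem 2.4 (Universality).** *Let $m\le d$ and $n^{1/d}/\log n\ll\alpha_n\ll n^{2/d}$. Then $\mathcal E$ attains a finite minimum and, in probability,*

$$\min\mathrm E_n-\log\gamma(\lambda_n)\to\min\mathcal E,$$

$$\sup_{Y\in\operatorname{argmin}\mathrm E_n}\Big(\operatorname{dist}(Y/\lambda_n,\operatorname{argmin}\mathcal E)+\mathcal T_n[Y/\lambda_n]\Big)\to0.$$

Since $I$ is homogeneous under dilation, the substitution $u=v/\sqrt a$ removes $a$ from the minimization. Up to size, the set of limiting pictures therefore depends on neither the perplexity nor the exaggeration. The next theorem shows that the range cannot be extended downward.

**Theorem 2.5 (Tearing).** *Let $m\le d$, with $d\ge3$ or $m=1$, and let $1\le\alpha_n\ll n^{1/d}/\log n$. Suppose $\mathrm E_n[Y_n]\le\inf\mathrm E_n+1$. Then for every $R$, the largest fraction of the points of $Y_n/\lambda_n$ in a ball of radius $R$ tends to zero in probability. If the $Y_n$ are also critical points, then $\mathcal T_n[Y_n/\lambda_n]\to\infty$ in probability.*

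This includes the original algorithm, $\alpha_n=1$. It does not exclude a different kind of limit at a larger scale. We do not treat the borderline case $\alpha_n\asymp n^{1/d}/\log n$.

## 3. Related Works

Much of the theory of tSNE concerns finite data sets, including cluster recovery under early exaggeration [2, 6, 16] and boundedness of the gradient flow [14]. Böhm, Berens and Kobak [4] studied empirically the family of embeddings obtained by varying the exaggeration.

Among large data results, Auffinger and Fletcher [3] prove convergence of minimizers when the perplexity is proportional to $n$. The form of $\mathcal{KL}_\beta$ and the existence of its minimizers on domains are due to [19], where $\kappa^{2/d}/2\pi e$ appears in place of $a$. Calder, Huang, Murray and Pickarski [8] derive the repulsion $\log I$ for fixed maps and deterministic bandwidths. For $m\le2$, the energy $\mathcal E$ is, up to dilation, their continuum energy for SNE. Haridas and Murray [13] construct critical points by symmetry. To our knowledge, no earlier result identifies the limit of tSNE minimizers, critical points or iterates at constant perplexity.

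Continuum limits of graph methods usually require the number of neighbors to diverge [7, 11]. With boundedly many neighbors, quadratic energies on point processes have been homogenized in [1, 5, 10]. Non-convex energies on uniformly spaced random lattices are treated in [20]. The balance $\alpha_nh\log(1/h)\asymp1$ is the one found by Morini and Negri [18] for Perona–Malik energies on a grid.

Several tools are borrowed. Cell formulas and oscillating test functions are classical [15]. Blowing up at a random point follows the approach of [21]. Lemma 4.3 adapts the stacked Lipschitz surfaces of [9, 12]. Basic properties of the perplexity equation are discussed in [22].

## 4. Proof of Main Results

We first find many disjoint paths of strong edges in each coordinate direction. These give compactness and identify the slope of an embedding near a typical point. The cell problem then determines the energy and the force associated with that slope.

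For a function $f$ of ordered pairs, which we call edges, write

$$\langle f\rangle_n=\frac1n\sum_{i\ne j}p_{j|i}f(i,j).$$

We also set $\ell(i,j)=|X_i-X_j|/h$ and $\nabla_nu(i,j)=(u_j-u_i)/h$.

### 4.1 Estimates on the Affinities

Let $k_0=\lceil e\kappa\rceil$. Consider a point whose distances to the other points are $r_1<r_2\le r_3\le\cdots$, with at least $k_0$ terms and $\sum_je^{-r_j}<\infty$. The entropy of $p_j\propto e^{-r_j^2/2\sigma^2}$ has derivative $-\operatorname{Var}_p(r^2)/2\sigma^2$ with respect to $1/2\sigma^2$. It thus increases strictly in $\sigma$, from zero to the logarithm of the number of terms. Let $\sigma$ and $p_j$ correspond to entropy $\log\kappa$.

**Lemma 4.1.**

1. *$\kappa^{-1}e^{-r_j^2/2\sigma^2}\le p_j\le e^{1-r_j^2/r_{k_0}^2}$.*
2. *If $\sum_je^{-r_j}\le B$ and $r_2-r_1\ge1/B$, then $\sigma\ge c(B,\kappa)>0$.*
3. *If such sequences converge termwise to an infinite sequence with $r_1<r_2$, and $\sum_je^{-r_j}$ stays bounded, then each $p_j$ converges to its value for the limit.*

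*Proof.* Entropy is at least $-\log p_1$, so $p_1\ge1/\kappa$. This gives the lower bound in part 1. Combining it with $k_0p_{k_0}\le1$ gives $2\sigma^2\le r_{k_0}^2$. The upper bound then follows from $p_j\le p_j/p_1$.

For part 2, put $t_j=(r_j^2-r_1^2)/2\sigma^2$ and $\theta=(4B\sigma^2)^{-1}$. For $j\ge2$ we have $t_j\ge2\theta r_j$ and $r_j\ge1/B$. If $\theta>1$, then

$$\log\kappa\le\sum_{j\ge2}(1+t_j)e^{-t_j}\le2\sum_{j\ge2}e^{-\theta r_j}\le2Be^{-(\theta-1)/B},$$

which bounds $\theta$.

In part 3 the Gaussian sums have uniformly small tails, so the entropies converge locally uniformly in $\sigma$. Strict monotonicity gives convergence of the bandwidths, and hence of the $p_j$. ∎

Condition on $X_i$ and $X_j$ with $\ell=\ell(i,j)\ge1$. The ball of radius $h\sqrt\ell$ about $X_i$ contains fewer than $k_0$ other points with probability at most $Ce^{-c\ell^{d/2}}$. Part 1 therefore gives

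$$\mathbb E[p_{j|i}\mid X_i,X_j]\le Ce^{-c\ell(i,j)}. \tag{4.1}$$

The same argument for the Poisson process shows $a_0<\infty$. Using the standard inequality $\iint_{|x-x'|\le r}|w(x)-w(x')|^2\le Cr^{d+2}\|w\|_{H^1}^2$, we obtain, for every fixed $w\in H^1(M)$ evaluated at the sample,

$$\mathbb E\langle\ell^4\rangle_n\le C,\qquad\mathbb E\langle|\nabla_nw|^2\rangle_n\le C\|w\|_{H^1}^2. \tag{4.2}$$

We next solve the cell problem. Put $\Phi^\chi(\omega,y)=y+\chi(\omega-y)-\chi(\omega)$, and use the norm $\|f\|^2=\mathbb E^0\sum_yp_{y|0}|f(\omega,y)|^2$. Let $\Phi$ be the element of least norm in the closure of the affine space $\{\Phi^\chi\}$. Each component of $\Phi$ is orthogonal to all differences $f(\omega-y)-f(\omega)$ with $f$ bounded. By uniqueness, $\Phi$ is equivariant under orthogonal maps. Hence

$$\mathbb E^0\sum_yp_{y|0}\,\Phi\otimes\Phi=\mathbb E^0\sum_yp_{y|0}\,\Phi\otimes y=a\,\mathrm{Id}. \tag{4.3}$$

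Set $\Phi(x,y)=\Phi(\omega-x,y-x)$. This is antisymmetric, being an almost everywhere limit of antisymmetric functions. By the Mecke formula, the orthogonality becomes

$$\sum_y(p_{y|x}+p_{x|y})\,\Phi(x,y)=0\quad\text{for all }x\in\omega,\text{ almost surely}. \tag{4.4}$$

For each $\eta>0$ there is a $\chi$ with $\|\Phi^\chi-\Phi\|\le\eta$ which is a bounded continuous function of finitely many nearest neighbors of the origin, listed in order. Indeed, such functions approximate any bounded $\chi$ boundedly and almost surely. We call this $\chi$ an *$\eta$-corrector*.

### 4.2 Paths of Strong Edges

A *chart* is a smooth embedding $\psi:2\bar Q\to\operatorname{int}M$, where $Q\subset\mathbb R^d$ is an open cube centered at the origin. By shrinking $Q$ and dilating, we require $(\rho\circ\psi)\operatorname{Jac}\psi\ge t_0$, for a large constant $t_0(d)$ chosen below. Fix countably many charts whose sets $\psi(Q)$ cover $\operatorname{int}M$. Constants may depend on the chart.

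To each site $v\in\mathbb Z^d$ with $hv/2\in\frac32Q$, associate the box $\psi(\frac h2(v+[0,1)^d))$. Call such a site *bad* if its box contains no $X_i$ with $\sigma_i\ge\delta h$. All other sites of $\mathbb Z^d$ are *good*.

**Lemma 4.2.** *There is $\delta>0$ such that, for large $n$ and every finite $S\subset\mathbb Z^d$, all sites of $S$ are bad with probability at most $144^{-|S|}$.*

*Proof.* Let $x_v=\psi(hv/2)$. By Lemma 4.1, for each $B\ge1$ there is $\delta>0$ such that every bad site is of one of three types:

- (a) its box contains at most one sample point;
- (b) $\sum_je^{-|X_j-x_v|/h}>B$;
- (c) its box contains a point whose distances to two other points are at most $Ch$ and differ by less than $h/B$.

We bound the probability that all sites of a set $S'$ have a given type.

For (a), the boxes hold at most $|S'|$ points in total, against a mean of at least $2^{-d}t_0|S'|$. Chernoff's bound gives $\exp((1-2^{-d-1}t_0)|S'|)$.

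For (b), the function $g(x)=\sum_{v\in S'}e^{-|x-x_v|/h}$ satisfies $g\le C$ and $n\int g\,d\mu\le C|S'|$. So $\mathbb E\exp\sum_jg(X_j)\le e^{C|S'|}$, and the probability is at most $e^{(C-B)|S'|}$.

For (c), choose at least $c|S'|$ sites so far apart that their triples must be disjoint. In polar coordinates about its first point, a given triple of indices has probability at most $Cn^{-3}/B$ of serving a given site. A union bound gives $(C/B)^{c|S'|}$.

Given $\varepsilon>0$, choose $t_0$ and then $B$ so that all three bounds are at most $\varepsilon^{|S'|}$. If all of $S$ is bad, some type occurs on a third of $S$. This has probability at most $3\cdot2^{|S|}\varepsilon^{|S|/3}$, which suffices for small $\varepsilon$. ∎

**Lemma 4.3.** *For each $b\in\{1,\dots,d\}$ there is an injective map $\Gamma_b$ from $\mathbb Z^d$ into the good sites such that*

$$|\Gamma_b(z+e_b)-\Gamma_b(z)|\le3,\qquad\mathbb P(|\Gamma_b(z)-2z|\ge t)\le2^{2-t}.$$

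*Proof.* Choose $b'\ne b$, which is possible because $d\ge2$. Consider lattice paths with steps $e_{b'}$ and $\pm e_b-e_{b'}$. A step $e_{b'}$ out of a bad site scores $+1$, and every other step scores $-1$. Let $g(v)\ge0$ be the largest score of a path ending at $v$.

In a closed path exactly half of the steps are $e_{b'}$, so its score is at most zero. It therefore suffices to consider self-avoiding paths, and $g$ is bounded by the finite number of bad sites. A self-avoiding path with $N$ steps and positive score visits at least $N/2$ bad sites. Thus, for $t\ge1$,

$$\mathbb P(g(v)\ge t)\le\sum_{N\ge t}3^N2^N144^{-N/2}\le2^{1-t}.$$

Put $\operatorname{ht}(v)=v_{b'}-g(v)$. Extending an optimal path by one step shows that

$$\operatorname{ht}(v+e_{b'})\le\operatorname{ht}(v)\ \text{ if $v$ is bad},\qquad\operatorname{ht}(v+e_{b'})\le\operatorname{ht}(v)+2,\qquad\operatorname{ht}(v\pm e_b-e_{b'})\le\operatorname{ht}(v).$$

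Let $\Gamma_b(z)$ be the highest site of the line $2z+\mathbb Ze_{b'}$ at which $\operatorname{ht}\le2z_{b'}$. The first inequality shows that this site is good. The second shows that it rises strictly with $z_{b'}$, so $\Gamma_b$ is injective. The third, used twice in each direction, shows that the $b'$-coordinates of $\Gamma_b(z)$ and $\Gamma_b(z+e_b)$ differ by at most two.

Finally, $\Gamma_b(z)=2z+t'e_{b'}$ with $t'\ge0$ and $g(2z+t'e_{b'})\ge t'$. Summing over $t'\ge t$ gives the tail bound. ∎

Let $\Lambda_n=\{z\in\mathbb Z^d:hz\in Q\}$. With probability tending to one, $|\Gamma_b(z)-2z|\le\log^2n$ throughout $\Lambda_n$. For each $z\in\Lambda_n$ we can then choose a sample point in the box of $\Gamma_b(z)$ with bandwidth at least $\delta h$. Call its index $i_b(z)$. By Lemma 4.1, $p_{i_b(z+e_b)|i_b(z)}\ge c$. Since $i_b$ is injective, every $f\ge0$ satisfies

$$h^d\sum_{z,\,z+e_b\in\Lambda_n}f\big(i_b(z),i_b(z+e_b)\big)\le C\langle f\rangle_n. \tag{4.5}$$

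For a configuration $u$ we write $u^b(z)=u_{i_b(z)}$.

### 4.3 Regular Sequences of Samples

We now reduce to deterministic data. Fix linear isometries $O_x:T_xM\to\mathbb R^d$ that depend continuously on $x$ outside a closed null set, and put $L_x=\rho(x)^{1/d}O_x$. In a chart, set

$$B_s=L_{\psi(s)}D\psi(s),\qquad H_s=|\det B_s|\,(B_s^\top B_s)^{-1}.$$

In these coordinates $\mu$ has density $|\det B_s|$, and the integrand of $\mathcal D[u,\varphi]$ is $\operatorname{tr}(Du\,H_sD\varphi^\top)$.

Given the sample, let $z_n$ be uniform on $\Lambda_n$, and let $\omega_n=\{\psi^{-1}(X_i)/h-z_n\}$. A deterministic sequence of samples, indexed by infinitely many $n$, is *regular* if the following hold.

- **(R1)** The empirical measures converge to $\mu$, and $\langle\ell^4\rangle_n$ is bounded.
- **(R2)** In each chart, $(hz_n,\omega_n)$ converges in law to $(s,\omega)$, where $s$ is uniform on $Q$ and, given $s$, $B_s\omega$ is a unit Poisson process. The count $\#(\omega_n\cap[0,1)^d)$ has bounded second moment.
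- **(R3)** In each chart, the maps $i_b$ are defined for large $n$, and $|\Gamma_b(z_n)-2z_n|$ has bounded mean.

**Lemma 4.4.** *If events $\mathcal B_n$ satisfy $\limsup_n\mathbb P(\mathcal B_n)>0$, then one can choose outcomes in $\mathcal B_n$, for infinitely many $n$, whose samples form a regular sequence.*

*Proof.* Pass to a subsequence with $\mathbb P(\mathcal B_n)\ge c$. The countably many quantities required to be bounded have bounded expectations. By Markov's inequality they can be assigned bounds that hold simultaneously with probability at least $1-c/2$.

The sample in two microscopic windows at distinct points of $Q$ converges to two independent Poisson processes. So the average over $\Lambda_n$ of a bounded continuous local function of $(hz,\omega_n)$ has the required limiting mean, and its variance tends to zero. Countably many such functions determine convergence in law. The remaining requirements hold in probability, and a diagonal choice finishes the proof. ∎

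To prove a limit in probability, it therefore suffices to prove it along regular sequences. We may also impose any event whose probability tends to one. Along a regular sequence, probabilities refer only to $z_n$.

The sum $\sum_je^{-|X_j-\psi(hz_n)|/h}$ has bounded mean for every sample. By Lemma 4.1, the affinities near $\psi(hz_n)$ therefore converge, jointly with $\omega_n$, to those of $B_s\omega$. All the limiting affinities are positive.

Call random indices *nearby* if their distances from $\psi(hz_n)$, divided by $h$, are tight. For fixed $k$, the index $i_b(z_n+k)$ is nearby by (R3). We will repeatedly use the following fact:

$$\text{if }f_n\ge0\text{ and }\langle f_n\rangle_n\text{ is bounded, then }f_n(i,j)\text{ is tight for nearby }i\ne j. \tag{4.6}$$

Indeed, the sum of $p_{j|i}f_n(i,j)$ over pairs within distance $Rh$ of $\psi(hz_n)$ has mean at most $C_R\langle f_n\rangle_n$. The smallest of these affinities is bounded below in probability.

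For a function on the edges of $\omega$ or $\omega_n$, write

$$[f]=\sum_{y\in[0,1)^d}\sum_{y'}p_{y'|y}f(y,y').$$

Averaging $[f]$ over $z_n$ and multiplying by $h^d|\Lambda_n|\to|Q|$ recovers the part of $\langle f\rangle_n$ in the chart. Let $\Phi_s(y,y')=B_s^{-1}\Phi(B_sy,B_sy')$, computed in the configuration $B_s\omega$, and define $\Phi_s^\chi$ in the same way. By (4.3),

$$\mathbb E\big([\Phi_s\otimes\Phi_s]\,\big|\,s\big)=\mathbb E\big([\Phi_s\otimes(y'-y)]\,\big|\,s\big)=aH_s. \tag{4.7}$$

Given $\varphi\in C^1(M;\mathbb R^m)$ and an $\eta$-corrector $\chi$, define the test configuration

$$\varphi_{n,i}=\varphi(X_i)+h\,d\varphi(X_i)L_{X_i}^{-1}\chi_i.$$

To compute $\chi_i$, project the vectors $(X_j-X_i)/h$, for the nearest neighbors $X_j$, onto $T_{X_i}M$, apply $L_{X_i}$, and evaluate $\chi$. Then $|\varphi_{n,i}-\varphi(X_i)|\le Ch$ and $|\nabla_n\varphi_n|\le C(1+\ell)$.

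**Lemma 4.5.** *Along a regular sequence, $\limsup_n\langle|\nabla_n\varphi_n|^2\rangle_n^{1/2}\le(\sqrt a+\eta)\,\mathcal D[\varphi]^{1/2}$.*

*Proof.* By (R1) and Cauchy–Schwarz, edges with $\ell>R$, or starting outside a large compact subset of $\operatorname{int}M$, contribute arbitrarily little. Localize the remaining edges by a partition of unity. In a chart, $\nabla_n\varphi_n$ converges jointly with $\omega_n$ to $D\varphi(s)\Phi_s^\chi$, and (R2) gives uniform integrability. The claim follows from (4.7) and

$$\mathbb E\big([|D\varphi\,(\Phi_s^\chi-\Phi_s)|^2]\,\big|\,s\big)\le\eta^2\operatorname{tr}(D\varphi\,H_sD\varphi^\top).\qquad∎ \tag{4.8}$$

### 4.4 Homogenization of the Attraction

For $u=Y/\lambda_n$ we have $|y_i-y_j|^2=|\nabla_nu|^2/\alpha_n$. Call an edge *long* if this exceeds one, and *short* otherwise. Define

$$S_n=\frac{\nabla_nu}{1+|\nabla_nu|^2/\alpha_n},\qquad g_n=S_n\cdot\nabla_nu,$$

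$$G_n[u]=\langle g_n\rangle_n,\qquad F_n[u]=\alpha_n\mathrm A_n[Y],\qquad V_n[u]=h^{-1}\langle\min(1,|u_i-u_j|)\rangle_n.$$

Then $|S_n|^2\le g_n$ and $G_n\le F_n$. On short edges $|\nabla_nu|^2\le2g_n$, and on long edges $g_n\ge\alpha_n/2$. Consequently

$$V_n\le\sqrt{2G_n}+\mathcal T_n,\qquad\mathcal T_n\le\frac{2G_n}{\alpha_nh},\qquad\mathcal T_n\le\frac{CF_n}{\alpha_nh\log(2+\lambda_n)}. \tag{4.9}$$

The last bound uses $\min(1,t)\log(2+\lambda)\le C\log(1+\lambda^2t^2)$ for $\lambda t>1$. This is immediate for $t\ge1$, and for $t<1$ it follows from $t\log(1+\lambda)\le\log(1+\lambda t)$.

**Lemma 4.6.** *Along a regular sequence, suppose $V_n[u_n]\le h^{-1/2}$. Then for large $n$ some ball of radius $2d$ contains at least $cn(1+V_n[u_n])^{-d}$ points of $u_n$.*

*Proof.* Fix a chart and a small $c_1>0$. Tile at least half of $\Lambda_n$ by discrete cubes of side $N=\lfloor c_1/(h(1+V_n))\rfloor$. Choose a cube uniformly, and independent uniform sites $z,z'$ in it. Let $z^{(b)}$ take its first $b$ coordinates from $z'$ and the rest from $z$. By (4.5),

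$$\mathbb E\min\big(1,|u^b(z^{(b-1)})-u^b(z^{(b)})|\big)\le CNhV_n\le Cc_1.$$

Each $z^{(b)}$ is uniform on the tiled set. Applying (4.6) to $h^{-1/2}\min(1,|u_i-u_j|)$ shows that $u^b(z^{(b)})-u^{b+1}(z^{(b)})\to0$ in probability. For small $c_1$ we therefore have $|u^1(z)-u^d(z')|\le2d$ with probability at least $1/2$. Fix a value of $z$ for which this conditional probability is at least $1/2$. Injectivity of $i_d$ gives $N^d/2$ points in one ball. ∎

The following proposition is the main step.

**Proposition 4.7.** *Along a regular sequence, suppose that $\alpha_n\to\infty$, $G_n[u_n]\le\bar G$ and $\mathcal T_n[u_n]\to0$. Then, after translations, a subsequence satisfies $u_n\to u\in H^1(M;\mathbb R^m)$. No translation is needed if the $u_n$ are uniformly bounded. Along any such subsequence,*

$$\liminf_nG_n[u_n]\ge a\mathcal D[u], \tag{4.10}$$

*and for every $\varphi\in C^1(M;\mathbb R^m)$ and every $\eta$-corrector,*

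$$\limsup_n\big|\langle S_n\cdot\nabla_n\varphi_n\rangle_n-a\mathcal D[u,\varphi]\big|\le\eta\,(\bar G\,\mathcal D[\varphi])^{1/2}. \tag{4.11}$$

*Proof.* **Step 1: compactness.** By (4.9) and Lemma 4.6, we may translate so that a fixed fraction of the points lies in $B(0,2d)$. These translations are bounded if the $u_n$ are. Pass to a subsequence along which the empirical measures of $(X_i,u_i)$ converge to a measure $\Pi$ on $M\times(\mathbb R^m\cup\{\infty\})$.

Fix a chart and a Lipschitz function $f:\mathbb R^m\to\mathbb R$ that is constant outside a compact set. Regard $v^b=f(u^b)$ as a function that is constant on each cell $h(z+[0,1)^d)$. By (4.5), its difference quotient in direction $b$ is the sum of two parts. The short edges give a part of $L^2$ norm at most $C\operatorname{Lip}(f)\bar G^{1/2}$. The long edges give a part of $L^1$ norm at most $C_f\mathcal T_n\to0$.

Since $\alpha_n\to\infty$, applying (4.6) to $g_n$ shows that $\nabla_nu_n$ is tight on nearby pairs. In particular $v^b-v^1\to0$ in measure. Hence the translates of $v^1$ are asymptotically controlled in $L^1_{\rm loc}$ in every coordinate direction. By the Kolmogorov–Riesz theorem and boundedness, along a subsequence all the $v^b$ converge in $L^2(Q)$ to a single function $w$, and

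$$\|Dw\|_{L^2(Q)}\le C\operatorname{Lip}(f)\,\bar G^{1/2}. \tag{4.12}$$

The same tightness gives $f(u_i)-v^1(z_n)\to0$ in probability for the points in the cell of $z_n$. The cell counts are bounded in $L^2$ and converge weakly to the density of $\mu$. So, over this chart, the conditional means of $f$ and $f^2$ under $\Pi$ are $w$ and $w^2$. A countable separating family of functions $f$ now shows that $\Pi$ is carried by the graph of a map $u:M\to\mathbb R^m\cup\{\infty\}$. Moreover $w=f(u)$, and $u^b\to u$ in measure.

Apply (4.12) to $f=\min(|\cdot|,R)$, use Poincaré's inequality, and let $R\to\infty$. This shows that $u\in L^2(Q)$ in every chart where $u$ is finite on a set of positive measure. One such chart exists by the choice of translations. By connectedness, every chart has this property. Applying (4.12) to cutoffs of the coordinate functions gives $u\in H^1_{\rm loc}(\operatorname{int}M)$.

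We can also conclude that $a>0$. Take $u_n=\varphi_n$ with $\varphi$ nonconstant in a chart, and any $\alpha_n\to\infty$. Then $\mathcal T_n\le\alpha_n^{-1/2}\langle|\nabla_n\varphi_n|^2\rangle_n\to0$. Lemma 4.5 and (4.12) give $\|D\varphi\|_{L^2(Q)}\le C(\sqrt a+\eta)\mathcal D[\varphi]^{1/2}$ for every $\eta>0$, with $C$ independent of $\eta$.

**Step 2: the local limit and its slope.** Fix a chart. For the point $y\in\omega_n$ corresponding to $X_i$, and for $k\in\mathbb Z^d$, put

$$U_n(y)=\frac{u_i-u^1(z_n)}h,\qquad W_n^b(k)=\frac{u^b(z_n+k)-u^1(z_n)}h.$$

For fixed $k$, the latter is defined with probability tending to one. All these variables are tight. Label the points of $\omega_n$ by their distance from the origin. Every subsequence then has a further subsequence along which there is a joint limit in law $(s,\omega,U,W)$. It suffices to prove (4.10) and (4.11) along such subsequences, chosen diagonally over the charts.

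The laws of $z_n$ and $z_n+k$ differ by $o(1)$ in total variation. The limit is therefore invariant under the shifts of $\mathbb Z^d$, which fix $s$, translate $(\omega,U,W)$ by $k$, and subtract $W^1(k)$ from $U$ and $W$.

Write $\nabla U(y,y')=U(y')-U(y)$. For $0\le\zeta\in C_c(Q)$, Fatou's lemma gives

$$|Q|\,\mathbb E\,\zeta(s)[|\nabla U|^2]\le\liminf_n\langle\zeta g_n\rangle_n, \tag{4.13}$$

where on the right $\zeta$ is evaluated at the first endpoint. In particular $\mathbb E[|\nabla U|^2]<\infty$.

We claim that the short part of the difference quotient of $u^b$ converges weakly in $L^2(Q)$ to $\partial_bu$. Step 1 proves this for $f(u^b)$, where $f$ is a compactly supported map that equals the identity on $B(0,R)$ and has Lipschitz constant independent of $R$. The two short parts are uniformly bounded in $L^2$. They differ only on a set whose measure is asymptotically small for large $R$. This proves the claim.

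At $z_n$, this short part equals $W_n^b(e_b)-W_n^b(0)$ with probability tending to one. Hence $W^b(e_b)-W^b(0)$ is square integrable, with conditional mean $\partial_bu(s)$ given $s$. By the ergodic theorem,

$$\Xi e_b:=\lim_{N\to\infty}\frac{W^b(Ne_b)-W^b(0)}N$$

exists in $L^2$, and the matrix $\Xi$ satisfies $\mathbb E(\Xi\mid s)=Du(s)$. The law of $W^b(k+Ne_b)-W^b(Ne_b)$ does not depend on $N$, so $\Xi$ is invariant under all shifts.

Set $\tilde U(y)=U(y)-\Xi y$ and $\tilde W(k)=W^1(k)-\Xi k$. Then

$$\tilde W(k)/|k|\to0\quad\text{in probability as }|k|\to\infty. \tag{4.14}$$

To see this, join $0$ to $k$ by $d$ coordinate segments, and use $W^b$ on the segment in direction $b$. By stationarity, the increment of $W^b(\cdot)-\Xi\,\cdot$ along that segment is $o(|k|)$ in probability. Each switch between two of the functions $W^b$ adds a variable whose law does not depend on its location.

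**Step 3: only the slope contributes to the flux.** Let $\Psi(s)$ be a bounded measurable $m\times d$ matrix. We claim that

$$|Q|\,\mathbb E[\nabla U\cdot\Psi\Phi_s]=a\int_Q\operatorname{tr}(Du\,H_s\Psi^\top)\,ds. \tag{4.15}$$

Given $s$, the process $\omega$ is ergodic. For integrable functions of $(s,\omega)$, conditioning on the invariant $\sigma$-field is thus the same as conditioning on $s$. It follows that $\mathbb E[|\Xi(y'-y)|^2]<\infty$, and by (4.7) the term $\Xi(y'-y)$ produces the right side of (4.15). It remains to prove that $\mathbb E[\nabla\tilde U\cdot\Psi\Phi_s]=0$.

Let $f$ be a bounded $\mathbb R^m$-valued function on the points of $\omega$ that depends on $(s,\omega,U,W)$ and commutes with shifts. Exchanging the endpoints of the edges by stationarity, and using antisymmetry and (4.4), gives $\mathbb E[\nabla f\cdot\Psi\Phi_s]=0$. We apply this to

$$f_N(y)=\sum_{k\in\mathbb Z^d}N^{-d}\vartheta\Big(\frac{k-y}N\Big)\,P_{\varepsilon N}\big(\tilde U(y)-\tilde W(k)\big).$$

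Here $\vartheta$ is a smooth compactly supported probability density, and $P_r$ is the nearest point projection onto the closed ball of radius $r$. Up to an error of at most $C\varepsilon|y-y'|$, the difference $\nabla f_N(y,y')$ equals

$$\sum_kN^{-d}\vartheta\Big(\frac{k-y}N\Big)\Big(P_{\varepsilon N}\big(\tilde U(y')-\tilde W(k)\big)-P_{\varepsilon N}\big(\tilde U(y)-\tilde W(k)\big)\Big).$$

This sum is bounded by $C|\nabla\tilde U|$. By (4.14), the total weight of the terms in which a projection is active tends to zero in probability. So the sum converges in probability to $\nabla\tilde U$. Dominated convergence gives $|\mathbb E[\nabla\tilde U\cdot\Psi\Phi_s]|\le C\varepsilon$, and $\varepsilon$ is arbitrary.

**Step 4: conclusion.** Insert $|\nabla U|^2\ge2\nabla U\cdot\Psi\Phi_s-|\Psi\Phi_s|^2$ into (4.13). Use (4.7) and (4.15), and let $\Psi\to Du$ in $L^2$. This gives

$$\liminf_n\langle\zeta g_n\rangle_n\ge a\int_Q\zeta\operatorname{tr}(Du\,H_sDu^\top)\,ds.$$

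Summing over a partition of unity proves (4.10). Since $a>0$, the gradient of $u$ is square integrable on $M$. As $\partial M$ is smooth, $u\in H^1(M)$.

For (4.11), Cauchy–Schwarz and $|S_n|^2\le g_n$ allow us to discard the same edges as in Lemma 4.5. On the remaining edges, $S_n\cdot\nabla_n\varphi_n$ converges jointly in law to $\nabla U\cdot D\varphi\,\Phi_s^\chi$. Its weighted sum over the unit cell is at most

$$C_R\big(\#(\omega_n\cap[0,1)^d)\,[g_n]\big)^{1/2},$$

which is bounded in $L^{4/3}$ by Hölder's inequality and (R2). The expectations therefore converge. By (4.8) and (4.13), replacing $\Phi_s^\chi$ by $\Phi_s$ changes the total by at most $\eta(\bar G\mathcal D[\varphi])^{1/2}$. Finally, apply (4.15) with $\Psi=\zeta D\varphi$ and sum over the partition. ∎

### 4.5 Minimizers and Critical Points

For a probability measure $\nu$ on $\mathbb R^m$, let $Z_\lambda(\nu)=\iint(1+\lambda^2|y-y'|^2)^{-1}d\nu\,d\nu$. If $\nu_n$ is the empirical measure of $u_n$, then $Z_n[\lambda_nu_n]=Z_{\lambda_n}(\nu_n)-1/n$. The next lemma is proved in the appendix; compare [8] for part 2.

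**Lemma 4.8.** *Let $\lambda_n\to\infty$ and $\gamma_n=\gamma(\lambda_n)$.*

1. *If $\nu_n\to\nu$ weakly, then $\liminf_nZ_{\lambda_n}(\nu_n)/\gamma_n\ge I(\nu)$.*
2. *For fixed $\nu$, $Z_{\lambda_n}(\nu)/\gamma_n\to I(\nu)$.*
3. *For large $n$, every $\nu$ and every ball $B$ of radius $R$, $Z_{\lambda_n}(\nu)\ge c_R\gamma_n\nu(B)^2$.*

*Proof of Theorem 2.4 and of parts 1 and 2 of Theorem 2.2.* In Theorem 2.2 we have $\lambda_n\to\lambda_\infty=\beta^{-1/2}$. In that case set $\gamma_n=1$ and $I=Z_{\lambda_\infty}$. The conclusions of Lemma 4.8 are then immediate, and $\mathcal E[u]=\mathcal{KL}_\beta[\lambda_\infty u]$. We treat both theorems together.

In both cases $n\gamma_n$ grows at least like a positive power of $n$. We also have

$$\alpha_nh\log(2+\lambda_n)\to\infty. \tag{4.16}$$

Indeed, if $\alpha_n\ge h^{-3/2}$ then $\alpha_nh\ge h^{-1/2}$, and otherwise $\lambda_n\ge h^{-1/4}$.

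*Upper bound.* First, $e_*=\inf\mathcal E$ is less than $+\infty$. In Theorem 2.2 use a constant map. In Theorem 2.4, take a bi-Lipschitz triangulation of $M$, send its vertices to points in general position, and extend affinely. Since $m\le d$, the image of $\mu$ has a bounded, compactly supported density.

Fix $u$ with $\mathcal E[u]<\infty$. Choose $\varphi\in C^1$ close to $u$ in $H^1$, choose an $\eta$-corrector, and set $u_{n,i}=\varphi_{n,i}+(u-\varphi)(X_i)$. Then

$$F_n[u_n]^{1/2}\le\langle|\nabla_n\varphi_n|^2\rangle_n^{1/2}+\langle|\nabla_n(u-\varphi)|^2\rangle_n^{1/2}.$$

By Lemmas 4.4 and 4.5, the first term is at most $(\sqrt a+\eta)\mathcal D[\varphi]^{1/2}+o(1)$ in probability. By (4.2), the second has mean square at most $C\|u-\varphi\|_{H^1}^2$.

Next, $\lambda_n|u_{n,i}-u(X_i)|\le C\alpha_n^{-1/2}\to0$. Since $\log(1+|y|^2)$ is Lipschitz, $Z_n[\lambda_nu_n]/Z_n[\lambda_nu]\to1$. By Lemma 4.8 and the law of large numbers, the nonnegative variable $Z_n[\lambda_nu]/\gamma_n$ has mean tending to $I(u_\#\mu)$, and lower limit at least $I(u_\#\mu)$ almost surely. It therefore converges to this number in $L^1$.

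As $u$, $\varphi$ and $\eta$ are arbitrary, there are deterministic numbers $\bar e_n\to e_*$ such that, with probability tending to one,

$$\inf\mathrm E_n-\log\gamma_n\le\bar e_n. \tag{4.17}$$

*Lower bound.* Using $p_{j|i}\le1$ and Jensen's inequality, we have $Z_n\ge n^{-1}e^{-\mathrm A_n}$. Hence

$$\mathrm E_n\ge(\alpha_n-1)\mathrm A_n-\log n. \tag{4.18}$$

All affinities are positive, so minimizers exist when $\alpha_n>1$.

Take a regular sequence satisfying (4.17), and any minimizers $Y_n=\lambda_nu_n$. Since $\mathrm E_n[Y_n]\le\mathrm E_n[0]<0$, we have $F_n\le2\log n$ once $\alpha_n\ge2$. By (4.9) and (4.16), $V_n\le C(1+F_n)$. Lemmas 4.6 and 4.8 give

$$Z_n[Y_n]\ge c\gamma_n(1+F_n)^{-2d}-\tfrac1n\ge\tfrac c2\gamma_n(1+F_n)^{-2d}.$$

Thus $F_n-2d\log(1+F_n)\le\bar e_n+C$. So $F_n$ is bounded, and $\mathcal T_n\to0$ by (4.9).

By Proposition 4.7, every subsequence has a further subsequence that converges, after translations, to some $u\in H^1$. By (4.10) and Lemma 4.8,

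$$\mathcal E[u]\le\liminf_n\big(\mathrm E_n[Y_n]-\log\gamma_n\big)\le e_*.$$

Since $I>0$, it follows that $e_*$ is finite, that $u$ is a minimizer, and that the minimum values converge. The set of minimizers is translation invariant, so Lemma 4.4 completes the proof. ∎

For the remaining results, write $(Y,Y')_n=\frac1n\sum_iy_i\cdot y_i'$, with norm $\|\cdot\|_n$. We have $n\nabla\mathrm E_n=J_n-K_n$, where

$$J_{n,i}=4\alpha_n\sum_jnp_{ij}\frac{y_i-y_j}{1+|y_i-y_j|^2},\qquad K_{n,i}=\frac4{nZ_n}\sum_j\frac{y_i-y_j}{(1+|y_i-y_j|^2)^2}.$$

Symmetrizing the sums gives, for $u=Y/\lambda_n$,

$$(J_n,\varphi_n)_n=\frac2{\lambda_n}\langle S_n\cdot\nabla_n\varphi_n\rangle_n,\qquad(J_n,Y)_n=2G_n[u],\qquad0\le(K_n,Y)_n\le2. \tag{4.19}$$

*Proof of part 3 of Theorem 2.2.* At a critical point $J_n=K_n$, so (4.19) gives $G_n\le1$. By (4.9), $\mathcal T_n\le2/(\alpha_nh)\to0$. Along a regular sequence, Proposition 4.7 therefore gives a subsequence with $Y_n\to T=\lambda_\infty u$ after translations.

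The kernels in $Z_n$ and $K_n$ are bounded and continuous, so $(K_n,\varphi_n)_n\to\int K[T]\cdot\varphi\,d\mu$. Use (4.11) and (4.19), and let $\eta\to0$. This yields

$$2\beta a\,\mathcal D[T,\varphi]=\int K[T]\cdot\varphi\,d\mu\quad\text{for all }\varphi\in C^1(M;\mathbb R^m).$$

So $T$ is a critical point of $\mathcal{KL}_\beta$, and Lemma 4.4 applies. ∎

### 4.6 Convergence of Gradient Descent

*Proof of Theorem 2.3.* By Lemma 4.4, we may work along a regular sequence on which the initial data converge weakly to $T_0$.

Cauchy–Schwarz gives $\|J_n\|_n^2\le16\alpha_nw_nG_n$. Jensen's inequality gives $Z_n\ge\frac12(1+4\|Y\|_n^2)^{-1}$, and so $\max_i|K_{n,i}|\le4(1+4\|Y\|_n^2)$. By (4.19) and the step size condition,

$$\|Y^{l+1}\|_n^2\le\|Y^l\|_n^2-2\tau_nG_n[Y^l/\lambda_n]+4\tau_n+32\tau_n^2(1+4\|Y^l\|_n^2)^2.$$

Since $\tau_n\to0$, induction gives $\|Y^l\|_n^2\le C_0^2+5l\tau_n$ for $l\tau_n\le t_*+1$ and large $n$. Put $Y_n(t)=Y^{\lfloor t/\tau_n\rfloor}$ and $G_n(t)=G_n[Y_n(t)/\lambda_n]$. Summing the inequality gives

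$$\int_0^{t_*}G_n(t)\,dt\le C. \tag{4.20}$$

Each $y_i-\tau_nJ_{n,i}$ is a convex combination of the $y_j$, and $K_n$ is bounded. Hence the points of $Y_n(t)$ are uniformly bounded for $t\le t_*$.

For $\varphi\in C^1$ and an $\eta$-corrector with $\eta\le1$,

$$(Y_n(t)-Y^0,\varphi_n)_n=\int_0^{\tau_n\lfloor t/\tau_n\rfloor}(K_n-J_n,\varphi_n)_n\,dr. \tag{4.21}$$

By Lemma 4.5, for large $n$ the integrand is at most $C_\varphi(1+G_n(r))^{1/2}$ in absolute value, with $C_\varphi$ independent of the corrector. The left side is therefore asymptotically equicontinuous in $t$. A diagonal argument gives a subsequence and a bounded, weakly continuous $T$ such that $(Y_n(t),\varphi)_n\to\int T(t)\cdot\varphi\,d\mu$ for all $t$ and all continuous $\varphi$.

Fix $t$, and consider any subsequence on which $G_n(t)\le N$. By (4.9), Proposition 4.7 applies, and the weak limit identifies its limit. Hence $Y_n(t)\to T(t)$ along that subsequence. Fatou's lemma, (4.10) and (4.20) then give $T\in L^2(0,t_*;H^1)$.

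Let $R_n(t)$ be the difference between the integrand of (4.21) at time $t$ and

$$\int K[T(t)]\cdot\varphi\,d\mu-2\beta a\,\mathcal D[T(t),\varphi].$$

By (4.11), $\limsup_n|R_n(t)|\,\mathbf 1_{\{G_n(t)\le N\}}\le C_\varphi\eta\sqrt N$. The set $\{G_n>N\}$ has measure at most $C/N$, and $\|R_n\|_{L^2(0,t_*)}\le C_\varphi$ for large $n$. Therefore

$$\limsup_n\int_0^{t_*}|R_n|\,dt\le C_\varphi\big(\eta\sqrt N+N^{-1/2}\big).$$

Let $\eta\to0$ and then $N\to\infty$. The limit of (4.21) is the weak form of (2.2). The same splitting of the time interval shows that $\int_0^{t_*}\operatorname{dist}(Y_n(t),T(t))\,dt\to0$.

Finally, $K$ is Lipschitz in $L^2(\mu)$ on uniformly bounded maps. The standard energy estimate for the difference of two weak solutions, with Gronwall's inequality, gives uniqueness. So the whole sequence converges. ∎

### 4.7 Tearing under Weak Exaggeration

*Proof of Theorem 2.5.* Put $q=\min(m,2)<d$. Take a bi-Lipschitz triangulation of $M$, identify each simplex with one in $\mathbb R^d$, and cut it by a grid of mesh $1/N$. This gives at most $CN^d$ pieces. On each piece, let $u$ be the projection onto the first $m$ coordinates plus a constant.

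The image of $\mu$ restricted to a piece has density at most $CN^{m-d}$, on a set of diameter at most $C/N$. Choosing the constants far apart gives $I(u_\#\mu)\le CN^{q-d}$.

Edges within a piece contribute at most $C\langle\ell^2\rangle_n$ to $F_n[u]$, with $C$ independent of $N$. By (4.1), edges between pieces have expected total weight at most $C_Nh$. Each costs at most $C_N\alpha_n\log n$. Using Lemma 4.8 for the repulsion, we obtain

$$\limsup_n\mathbb EF_n[u]\le C,\qquad\limsup_n\frac{\mathbb EZ_n[\lambda_nu]}{\gamma(\lambda_n)}\le CN^{q-d}.$$

Since $N$ is arbitrary, Markov's inequality shows that $\inf\mathrm E_n-\log\gamma(\lambda_n)\to-\infty$ in probability. The attraction is nonnegative, so $Z_n[Y_n]/\gamma(\lambda_n)\to0$. Also $\lambda_n\le1/h$, which gives $n\gamma(\lambda_n)\ge ch^{q-d}\to\infty$. Part 3 of Lemma 4.8 now proves the first assertion.

At a critical point $G_n\le1$, so $V_n\le\sqrt2+\mathcal T_n$. If $\mathcal T_n$ were bounded along a regular sequence, Lemma 4.6 would place a fixed fraction of the points in a ball of radius $2d$. The first assertion and Lemma 4.4 therefore give the second. ∎

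## 5. Appendix

### Asymptotics of the Repulsion

We prove Lemma 4.8. For $m\ge3$, the bounded continuous kernels $\lambda^2/(1+\lambda^2r^2)$ increase to $r^{-2}$ as $\lambda\to\infty$, and all three parts follow.

For $m\le2$, put

$$I_t(\nu)=\Big(\frac t\pi\Big)^{m/2}\iint e^{-t|y-y'|^2}d\nu\,d\nu=(2\pi)^{-m}\int e^{-|\xi|^2/4t}|\hat\nu(\xi)|^2\,d\xi.$$

This is weakly continuous in $\nu$, and increases to $I(\nu)$ as $t\to\infty$. From $(1+r)^{-1}=\int_0^\infty e^{-s(1+r)}ds$ we get

$$Z_\lambda(\nu)=\lambda^{-m}\int_0^\infty e^{-s}(\pi/s)^{m/2}\,I_{s\lambda^2}(\nu)\,ds.$$

For fixed $t$, we have $\lambda^{-m}\int_{t/\lambda^2}^\infty e^{-s}(\pi/s)^{m/2}ds\sim\gamma(\lambda)$. Hence $Z_\lambda(\nu)\ge(1-o(1))\gamma(\lambda)I_t(\nu)$, uniformly in $\nu$. Large $t$ gives part 1, and $t=1$ gives part 3.

For the upper bound in part 2, the range $s<\lambda^{-2}$ contributes at most $\lambda^{-2}=o(\gamma(\lambda))$. On the remaining range we use $I_{s\lambda^2}\le I$. ∎

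### Completion of the Proof of Proposition 2.1

We have shown that $a>0$ and $a_0<\infty$. Suppose $a=a_0$. Then $\Phi(\omega,y)=y$, and (4.4) gives

$$\sum_y(p_{y|0}+p_{0|y})\,y=0\quad\text{almost surely}. \tag{5.1}$$

For $R>2$, condition on the event that $B(0,R)$ contains exactly $k_0$ points besides the origin, all of them in $B(e_1,1/2)$. This event has positive probability, and the process outside $B(0,R)$ remains Poisson.

For $|y|>R$, Lemma 4.1 gives $p_{y|0}\le e^{1-|y|^2/4}$. A half-space through $y$ misses $B(0,R)$, so the argument for (4.1) bounds the conditional mean of $p_{0|y}$ by $Ce^{-c|y|}$, uniformly in $R$. The points outside $B(0,R)$ therefore contribute $o(1)$ to the conditional mean of (5.1) as $R\to\infty$.

The points inside have first coordinate at least $1/2$, and they carry all but $o(1)$ of the mass of $p_{\cdot|0}$ in conditional mean. So the first coordinate of the sum has conditional mean at least $1/2-o(1)$. This contradicts (5.1). ∎
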